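# A short proof of the convergence of multiplicative Schwarz methods for M-matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** A theorem of Benzi, Frommer, Nabben and Szyld states that, for a nonsingular $M$-matrix and any covering of the unknowns by blocks, the multiplicative Schwarz iteration contracts in weighted max norms and induces a nonnegative splitting. A short, self-contained proof of the full theorem is given. One matrix recurrence, grouped in two ways, shows that the approximate inverse produced by a sweep dominates every local inverse, and the theorem follows. The same recurrence handles inexact solves given by regular splittings, and comparisons between multiplicative iterations for $M$-matrices.

*Mathematics Subject Classification:* 65F10, 65N55, 15B48

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be a nonsingular $M$-matrix, and suppose that the system

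$$Ax=b \tag{1}$$

is to be solved by the multiplicative Schwarz method. The unknowns are covered by nonempty sets $S_1,\dots,S_p$, which may overlap in any way and whose union is $\{1,\dots,n\}$. Let $R_i$ consist of the rows of the identity indexed by $S_i$, and put

$$A_i=R_iAR_i^T,\qquad G_i=R_i^TA_i^{-1}R_i .$$

One sweep of the method performs the updates

$$x\leftarrow x+G_i(b-Ax),\qquad i=1,\dots,p, \tag{2}$$

and therefore multiplies the error $x-A^{-1}b$ by

$$T=(I-G_pA)\cdots(I-G_1A). \tag{3}$$

The main convergence result of Benzi, Frommer, Nabben and Szyld [1, Theorem 3.5] says that $T$ is a contraction in every weighted max norm whose weight $w$ satisfies $Aw>0$. It also says that $T$ comes from a unique splitting of $A$, and that this splitting is nonnegative. Their work builds on the analysis of additive Schwarz in [5]. It was followed by results on restricted methods [9], on $H$-matrices [4], and on the comparison of additive and multiplicative iterations [8]. For differential equations, convergence in the max norm is traditionally obtained from the maximum principle; see [6].

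The argument in [1] is the only proof of the complete statement that we know of. It first extends each local solve to a regular splitting of the whole matrix. A componentwise induction then follows a positive vector through the sweep, recording which entries have strictly decreased. That induction is run a second time to show that the induced splitting is weak regular. Finally, the auxiliary splittings are transposed to show that it is nonnegative.

The proof below needs no auxiliary splittings, no tracking of components and no transposition. We write $T=I-WA$ and show that

$$W\ge G_i\qquad\text{for every } i .$$

Since the blocks cover all unknowns, this inequality gives the contraction. The matrix $W^{-1}$ defines the induced splitting, and the required signs have been obtained along the way.

The identities we use have appeared before. The closest work is that of Benzi and Szyld [2, Theorems 3.2 and 4.1] on alternating between two splittings of the whole matrix. When both splittings are regular, they show that the combined approximate inverse dominates each of the two; see also the extensions [7, Theorem 4.5] and [10, Theorem 4.3]. In that setting there are no blocks, and the question of covering does not arise. Our inequality (9) occurs in [1, (67)], where it is deduced from the convergence theorem in order to study coarse grid corrections. The second factorization in (8) is also used in [1]. What is added here is the observation that these relations, applied to the singular matrices $G_i$ before anything is known about convergence, prove the convergence theorem itself.

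The whole proof consists of Lemma 2.1 and the proof of Theorem 3.1. Sects. 4 and 5 recover further results of [1] from the same recurrence.

## 2. Auxiliary results

Inequalities between matrices or vectors are meant entrywise, and $\rho$ denotes the spectral radius. A square matrix is *monotone* if it has a nonnegative inverse. A *nonsingular $M$-matrix* is a monotone matrix with no positive entry off the diagonal. A nonsingular matrix has no zero row, so $M^{-1}e>0$ whenever $M$ is monotone and $e>0$.

A *splitting* is a representation $A=B-C$ with $B$ nonsingular. It is *regular* if $B^{-1}$ and $C$ are nonnegative, and *weak regular* if $B^{-1}$ and $B^{-1}C$ are. It is *nonnegative* if all three of

$$B^{-1},\qquad B^{-1}C=I-B^{-1}A,\qquad CB^{-1}=I-AB^{-1}$$

are nonnegative.

For $w>0$ let $\|x\|_w=\max_j|x_j|/w_j$. The unit ball of this norm is $\{x:-w\le x\le w\}$, so the induced matrix norm satisfies

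$$\|X\|_w=\max_j\,(Xw)_j/w_j\qquad\text{for } X\ge O. \tag{4}$$

We need only the following standard facts about a single local solve; cf. [1], [3]. Their proof is included so that nothing has to be quoted.

**Lemma 2.1.** *If $A$ is a nonsingular $M$-matrix, then each $A_i$ is monotone, and*

$$G_i\ge O,\qquad I-G_iA\ge O,\qquad I-AG_i\ge O. \tag{5}$$

*Proof.* Let $u=A^{-1}(1,\dots,1)^T>0$ and $v=R_iu$. Omitting nonpositive terms from $Au$ gives $A_iv\ge R_iAu>0$. Suppose that $A_iy\ge0$ and that $y$ has a negative entry. Choose $t>0$ so that $z=y+tv\ge0$ has a zero entry $z_j$. The off-diagonal signs give $(A_iz)_j\le0$, contradicting $A_iz\ge tA_iv>0$. Thus $A_iy\ge0$ implies $y\ge0$. Applying this to $\pm y$ in the kernel of $A_i$, and then to the columns of $A_i^{-1}$, shows that $A_i$ is monotone. In particular $G_i\ge O$.

With the unknowns in $S_i$ numbered first,

$$A=\begin{bmatrix}A_i&K\\ L&F\end{bmatrix},\qquad
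I-G_iA=\begin{bmatrix}O&-A_i^{-1}K\\ O&I\end{bmatrix},\qquad
I-AG_i=\begin{bmatrix}O&O\\ -LA_i^{-1}&I\end{bmatrix}. \tag{6}$$

Since $K\le O$ and $L\le O$, the last two matrices are nonnegative. $\square$

## 3. Convergence of the one-level iteration

The following is [1, Theorem 3.5], with the additional conclusion $B^{-1}\ge G_i$.

**Theorem 3.1.** *Let $A$ be a nonsingular $M$-matrix, and let $S_1,\dots,S_p$ cover $\{1,\dots,n\}$. For every $e>0$, the vector $w=A^{-1}e$ is positive and*

$$\rho(T)\le\|T\|_w<1 .$$

*Hence the sweeps (2) converge to the solution of (1) from every starting vector. Exactly one splitting $A=B-C$ satisfies $B^{-1}C=T$. It is nonnegative, and $B^{-1}\ge G_i$ for all $i$.*

*Proof.* Started from $x=0$, the first $i$ updates in (2) produce the vector $W_ib$, where

$$W_0=O,\qquad W_i=W_{i-1}+G_i-G_iAW_{i-1}. \tag{7}$$

Put $W=W_p$. Multiplying out gives

$$I-W_iA=(I-G_iA)(I-W_{i-1}A),\qquad I-AW_i=(I-AG_i)(I-AW_{i-1}). \tag{8}$$

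Thus $T=I-WA$, and by (5) all the matrices $I-W_iA$ and $I-AW_i$ are nonnegative. Grouping (7) in one way,

$$W_i=W_{i-1}+G_i(I-AW_{i-1})\ \ge\ W_{i-1}, \tag{9}$$

so that $O=W_0\le W_1\le\dots\le W$. Grouping it in the other way,

$$W_i=G_i+(I-G_iA)W_{i-1}\ \ge\ G_i. \tag{10}$$

Therefore $W\ge G_i$ for every $i$.

The vector $G_ie$ is positive on $S_i$, because $A_i$ is monotone. The sets $S_i$ cover all indices, so $We>0$ and

$$Tw=w-We<w .$$

By (4), $\rho(T)\le\|T\|_w<1$.

It follows that $WA=I-T$, and hence $W$, is nonsingular. A splitting satisfies $I-B^{-1}A=T$ if and only if $B=W^{-1}$. This splitting is nonnegative because $W$, $I-WA$ and $I-AW$ are nonnegative. $\square$

*Remark 3.2.* The proof also gives an explicit contraction factor. For $j\in S_i$ we have $1=(AG_i)_{jj}\le a_{jj}(G_i)_{jj}$. Hence $a_{jj}>0$ and $W\ge D^{-1}$, where $D$ is the diagonal part of $A$. Consequently

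$$\|T\|_w\le 1-\min_j\frac{e_j}{a_{jj}w_j}=\|I-D^{-1}A\|_w .$$

In this norm a sweep is at least as good as a point Jacobi step, whatever the blocks and their order.

*Remark 3.3.* For symmetric positive definite $A$, the counterpart [1, Theorem 3.8] states that $\|T\|_A<1$, where $\|x\|_A^2=x^TAx$, and that the unique induced splitting is $P$-regular, i.e., $B^T+C$ is positive definite. As noted in [1], convergence in this case is classical. We recall the usual argument and claim no novelty for it.

Each $G_iA$ is an $A$-orthogonal projection, so $I-G_iA$ strictly shortens every vector that it does not fix. If $\|Tx\|_A\ge\|x\|_A$, then every factor in (3) fixes $x$. This means $R_iAx=0$ for all $i$, whence $x=0$. Thus $\|T\|_A<1$, the matrix $Z=I-T$ is nonsingular, and the induced splitting is given by $B=AZ^{-1}$. It is $P$-regular because $Z^T(B^T+C)Z=A-T^TAT$.

## 4. Inexact local solves

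The proof of Theorem 3.1 used two properties of $G_i$: the signs (5), and the positivity of $G_ie$ on $S_i$. It therefore gives [1, Theorem 4.5] as well.

**Theorem 4.1.** *Theorem 3.1 remains true with $G_i=R_i^T\tilde A_i^{-1}R_i$, provided that each $\tilde A_i$ is monotone and $\tilde A_i\ge A_i$.*

*Proof.* Monotonicity of $\tilde A_i$ shows that $G_i\ge O$ and that $G_ie$ is positive on $S_i$. In place of (6) we have

$$I-G_iA=\begin{bmatrix}\tilde A_i^{-1}(\tilde A_i-A_i)&-\tilde A_i^{-1}K\\ O&I\end{bmatrix},\qquad
I-AG_i=\begin{bmatrix}(\tilde A_i-A_i)\tilde A_i^{-1}&O\\ -L\tilde A_i^{-1}&I\end{bmatrix},$$

and both matrices are nonnegative. $\square$

*Remark 4.2.* Without the third condition in (5), one still obtains the contraction and a weak regular splitting. Let $A$ be monotone, and let $G_1,\dots,G_p$ be any matrices such that $G_i\ge O$, $I-G_iA\ge O$, and $\sum_iG_i$ has no zero row. Induction on (10) gives $W_i\ge G_i$. Given $j$, let $i$ be the last index for which row $j$ of $G_i$ is nonzero. By (7), row $j$ of $W$ equals row $j$ of $W_i$. So $We>0$, and the argument ends as before.

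This includes the convergence assertion of [1, Lemma 3.1]. There $G_i=E_iM_i^{-1}$, the splittings $A=M_i-N_i$ are weak regular, $O\le E_i\le I$, and $\sum_iE_i\ge I$. Then $\sum_iG_i$ has no zero row, and $I-G_iA=I-E_i+E_iM_i^{-1}N_i\ge O$.

## 5. Varying the blocks and the local solvers

The recurrence (7) is increasing in each $G_i$, which allows two iterations to be compared. The step from $W\ge W'$ to spectral radii below is a form of Woźnicki's comparison theorem [11], and we argue as in [10, Theorem 4.6]. Only here do we use the Perron–Frobenius theorem: a nonnegative square matrix has a nonnegative eigenvector belonging to its spectral radius [3].

**Theorem 5.1.** *Let $A$ be a nonsingular $M$-matrix. Let $G_i\ge G_i'$, $i=1,\dots,p$, be two families of matrices, both satisfying (5), and let $T$ and $T'$ be the corresponding products (3). Then $\rho(T)\le\rho(T')$, and $\|T\|_w\le\|T'\|_w$ for every $w=A^{-1}e$ with $e>0$.*

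*Proof.* Define $W_i$ and $W_i'$ by (7). By (5) and (8), the matrices $T$, $T'$ and $I-AW_i$ are nonnegative. The identity

$$W_i-W_i'=(G_i-G_i')(I-AW_{i-1})+(I-G_i'A)(W_{i-1}-W_{i-1}')$$

gives $W\ge W'$ by induction. Hence

$$Tx=x-WAx\le x-W'Ax=T'x\qquad\text{whenever } Ax\ge0 .$$

The choice $x=w$ proves the inequality for the norms.

Next, let $r\ge0$ be an eigenvector of the nonnegative matrix $I-AW=ATA^{-1}$ for the eigenvalue $\rho(T)$. Then $x=A^{-1}r$ is nonnegative and nonzero, and $T'x\ge Tx=\rho(T)x$. Thus $(T')^kx\ge\rho(T)^kx$ for all $k$, so $\|(T')^k\|_w^{1/k}\ge\rho(T)$. Letting $k\to\infty$ gives $\rho(T')\ge\rho(T)$. $\square$

*Remark 5.2.* Let $G$ and $G'$ be the exact local inverses for two sets $S\supseteq S'$. By (6), $(I-GA)G'=O$, and therefore

$$G-G'=G(I-AG')\ge O. \tag{11}$$

Four comparisons from [1] now follow from Theorem 5.1, for both the weighted norm and the spectral radius.

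(a) Enlarging the blocks cannot slow the iteration [1, Theorem 5.4]. This is immediate from (11).

(b) Replacing a block by consecutively treated subblocks cannot accelerate it [1, Theorem 6.3]. As in [1], repeat the idempotent factor $I-G_iA$ once for each subblock, and then use (11).

(c) Appending an exact coarse solve on a subset of the unknowns cannot slow it [1, Theorem 7.1]. Let $G_{p+1}$ be the corresponding local inverse, and take $G_{p+1}'=O$.

(d) If $\tilde A_i\ge\bar A_i\ge A_i$ are monotone, then the iteration with $\tilde A_i$ is no faster than the one with $\bar A_i$ [1, Theorem 4.7]. Indeed, $\bar A_i^{-1}-\tilde A_i^{-1}=\bar A_i^{-1}(\tilde A_i-\bar A_i)\tilde A_i^{-1}\ge O$.
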